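# The Rademacher complexity of the perceptron at large sample ratio: an exact constant, a linear-time algorithm, and the learning curves of error minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perceptron with $n$ samples in dimension $d$, when $d$ and $\alpha=n/d$ both tend to infinity. For inputs with i.i.d. centered coordinates of finite positive variance, its Rademacher complexity is $(C+o(1))/\sqrt\alpha$, where

$$C=\sqrt{\frac2\pi}+\frac{\sqrt\pi}{2}+\frac{\log(1+\sqrt2)}{\sqrt\pi}=2.1813\ldots$$

This is the ground state energy of a spin glass with full replica symmetry breaking, and it answers a question of Abbara, Aubin, Krzakala and Zdeborová. For every labeling rule, the uniform generalization gap is asymptotically half of this complexity. For Gaussian inputs we prove three further results. A linear-time algorithm fits random labels with constant $C-\varepsilon$, for any fixed $\varepsilon>0$. The worst-case excess error of the minimizer of the training error is $(C/2+o(1))/\sqrt\alpha$. For a noisy teacher whose mean label crosses zero with slope $\kappa>0$, this minimizer lies at angle $(\sqrt{3/2}+o(1))(\kappa^2\alpha)^{-1/3}$ from the teacher.

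---

How well can a perceptron fit labels that carry no information? Let $(x_\mu,y_\mu)_{\mu=1}^n$ be i.i.d. samples in $\mathbb R^d\times\{\pm1\}$, and let $\epsilon_\mu$ be independent uniform signs. The *Rademacher complexity* of a class $\mathcal F$ of $\pm1$-valued functions is

$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{\mu=1}^n\epsilon_\mu f(x_\mu).$$

It bounds the expected uniform gap between the generalization error $\epsilon_{\rm gen}(f)=\mathbb P(y\ne f(x))$ and the training error $\epsilon_{\rm train}(f)$. We consider perceptrons without and with a bias,

$$\mathcal F_{\rm sign}=\{f_w:x\mapsto{\rm sign}(w\cdot x),\ \|w\|=1\},\qquad \mathcal F_{\rm aff}=\{x\mapsto {\rm sign}(w\cdot x+b)\}.$$

Abbara et al. (2020) and Aubin (2020, Chap. 7) observed that $\frac\alpha2(1-\mathfrak R_n)$ is the ground state energy of the perceptron above its storage capacity. For Gaussian inputs they showed that $\sqrt\alpha\,\mathfrak R_n$ lies, at large $\alpha$, between $\sqrt{2/\pi}$ and an unspecified constant. They evaluated it numerically with up to two steps of replica symmetry breaking (RSB). They asked whether the limiting constant can be computed exactly, since this seems to require the full RSB solution (Aubin 2020, Sec. 7.4.2).

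We compute this constant. The same computation gives exact learning curves for the minimization of the number of errors, a non-convex problem to which the convex analysis of Aubin (2020, Chap. 8) does not apply.

## 1 Main contributions and related works

All limits are taken in the regime

$$d\to\infty,\qquad \alpha=n/d\to\infty, \tag{1}$$

at arbitrary relative speeds. By a diagonal argument, this includes the usual order, first $d\to\infty$ and then $\alpha\to\infty$.

**Main contributions.**

- For any class of VC dimension $V$, with $n\gg V\gg1$, the Rademacher complexity and twice the expected uniform gap are given by the same Gaussian ground state, up to $o(\sqrt{V/n})$ (Theorem 2.2).
- For the perceptron with inputs having i.i.d. centered coordinates of finite variance, the constant is $C$. For Gaussian inputs we also obtain the complexity at each fixed angle from a given direction (Theorem 3.3).
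- For Gaussian inputs and random labels, a bounded number of matrix-vector products reaches $C-\varepsilon$ (Theorem 4.1). There is therefore no computational gap at leading order.
- For Gaussian inputs, we find the exact excess error of empirical risk minimization (ERM) with the error-counting loss, both for the worst labeling rule (Theorem 5.1) and for a noisy teacher (Theorem 5.2).

**Related works.** The replica study of this ground state goes back to Gardner and Derrida (1988). Finite RSB was shown to be insufficient, at the level of the replica method, by Whyte and Sherrington (1996), and a continuous RSB phase was described by Györgyi and Reimann (1997). Engel and Fink (1993) studied the uniform gap with replicas. Recent preprints give variational formulas for perceptron free energies at fixed $\alpha$ and positive temperature (OpenAI 2026a,b). We do not use them.

In statistics, uniform deviations over halfspaces have been studied up to constant factors (Bickel, Kur and Nadler 2018; Kontorovich and Larsen 2026). The estimator of Theorem 5.2 is the maximum score estimator of Manski (1975). Its cube-root behavior in fixed dimension is due to Kim and Pollard (1990). Mukherjee, Banerjee and Ritov (2021) obtained its rate in growing dimension, up to logarithmic factors.

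Our main external input is the ground state formula for spherical spin glasses of Chen and Sen (2017) and Jagannath and Tobasco (2017). Other borrowed ideas are credited where they appear.

**Notation.** The letter $c$ denotes constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $\angle$ is the angle between vectors. Classes are assumed to satisfy the usual measurability conditions.

## 2 From the Rademacher complexity to a Gaussian ground state

Let $W$ be the centered Gaussian process with $\mathbb E\,W(f)W(f')=\mathbb E f(x)f'(x)$. Set

$$\mathcal G(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}W(f),\qquad Z_n(f)=\frac1{\sqrt n}\sum_{\mu=1}^n\big(y_\mu f(x_\mu)-\mathbb E[yf(x)]\big).$$

Then $Z_n=2\sqrt n\,(\epsilon_{\rm gen}-\epsilon_{\rm train})$. By bounded differences, the supremum of $Z_n$ over any fixed class has variance $O(1)$.

We use three classical bounds. Suppose that $\mathcal F$ has VC dimension at most $V\ge1$. Let $\rho(f,f')=\mathbb P(f(x)\ne f'(x))$ and $0<\delta\le1/2$.

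**(F1)** $\mathcal F$ has a $\delta$-net for $\rho$ of logarithmic size at most $cV\log(1/\delta)$ (Haussler 1995).

**(F2)** $\mathbb E\sup_{\rho(f,f')\le\delta}|W(f)-W(f')|\le c\sqrt{V\delta\log(1/\delta)}$. This follows from (F1) and Dudley's entropy integral.

**(F3)** $\mathbb E\sup_{\rho(f,f')\le\delta}|Z_n(f)-Z_n(f')|\le c\sqrt{V\delta\log(1/\delta)}+cV\log(1/\delta)/\sqrt n$ (Giné and Guillou 2001, Prop. 2.1).

The next lemma uses the interpolation of Chernozhukov, Chetverikov and Kato (2013), which is related to the universality argument of Carmona and Hu (2006). We keep track of the variance because it will be small in Sec. 5.2.

**Lemma 2.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^N$ whose coordinates are bounded by $b$ and have variance at most $\sigma^2$. Let $S=n^{-1/2}\sum_\mu Y_\mu$, and let $G$ be a centered Gaussian vector with the same covariance. If $\log N\le L\le n\sigma^2/b^2$, then*

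$$\Big|\mathbb E\max_jS_j-\mathbb E\max_jG_j\Big|\le c\,\sigma\sqrt L\,\Big(\frac{b^2L}{n\sigma^2}\Big)^{1/6}.$$

*Proof.* Define $\beta$ by $\beta^3=\sqrt n\,L/(b\sigma^2)$, so that $\beta b\le\sqrt n$. The function $F(s)=\beta^{-1}\log\sum_je^{\beta s_j}$ is within $L/\beta$ of $\max_js_j$. Write $\langle\cdot\rangle_s$ for the average with weights proportional to $e^{\beta s_j}$. The third derivative of $F$ is $\beta^2$ times a third cumulant, so

$$|\nabla^3F(s)[a,a,a']|\le2\beta^2\|a'\|_\infty\langle a^2\rangle_s .$$

Take $G$ and a further copy $Y'$ of $Y_1$ independent of everything else. Put $S_u=\sqrt u\,S+\sqrt{1-u}\,G$ and $S_u^\mu=S_u-\sqrt{u/n}\,Y_\mu$. On the segment from $S_u^\mu$ to $S_u$, the weights are at most $e^2$ times those at $S_u^\mu$. The latter are independent of $(Y_\mu,Y')$. Hence, for $Y\in\{Y_\mu,Y'\}$,

$$\mathbb E\sup_{\rm segment}|\nabla^3F[Y,Y,Y_\mu]|\le2e^2\beta^2b\sigma^2. \tag{2}$$

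Gaussian integration by parts gives

$$\frac{d}{du}\mathbb EF(S_u)=\frac1{2n}\sum_\mu\mathbb E\Big(\sqrt{n/u}\;\nabla F(S_u)[Y_\mu]-\nabla^2F(S_u)[Y',Y']\Big).$$

Expand both terms around $S_u^\mu$. The term $\nabla F(S^\mu_u)[Y_\mu]$ has mean zero, and the two Hessian terms cancel in expectation. By (2), the remainder is at most $c\beta^2b\sigma^2/\sqrt n=cL/\beta$. The total error is thus at most $cL/\beta$, which is the stated bound. ∎

**Theorem 2.2 (Gaussian ground state).** *There is a universal $c$ such that, for every class of VC dimension at most $V$, every law of $(x,y)$ and every $n\ge cV$,*

$$\big|\sqrt n\,\mathfrak R_n(\mathcal F)-\mathcal G(\mathcal F)\big|+\Big|\mathbb E\sup_{\mathcal F}Z_n-\mathcal G(\mathcal F)\Big|\le1+c\sqrt V\,\Big(\frac Vn\Big)^{1/6}\log\frac nV .$$

*Proof.* Take $\delta=(V/n)^{1/3}$. By (F2) and (F3), replacing $\mathcal F$ by the net of (F1) changes the expected suprema of $W$ and $Z_n$ by no more than the stated order. On the net, apply Lemma 2.1 with $b=2$, $\sigma=1$ and $L=cV\log(1/\delta)$.

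The Gaussian process with the covariance of $Z_n$ is $\widetilde W(yf)-\widetilde W(1)\,\mathbb E[yf]$, where $\widetilde W$ is the isonormal process for the law of $(x,y)$. Since $y^2=1$, the first term is distributed as $W$. The second changes the expected maximum by at most $1$. For independent uniform labels, the second term vanishes and $\mathbb E\sup Z_n=\sqrt n\,\mathfrak R_n$. ∎

Thus, whenever $\mathcal G$ is of order $\sqrt V$ and $n\gg V\gg1$, the Rademacher bound overestimates the uniform gap by a factor tending to two, for every labeling rule. This is the factor found heuristically in Aubin (2020, Sec. 7.3.3).

## 3 The ground state energy in closed form

### 3.1 Spherical models with a singular covariance

Let $\xi(q)=\sum_{p\ge1}c_pq^p$, with $c_p\ge0$ and $0<\xi(1)<\infty$. Let $H_\xi$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi(w\cdot w')$.

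**Theorem 3.1 (Chen and Sen 2017; Jagannath and Tobasco 2017).** *If $\xi$ is a polynomial, then*

$$\lim_{d\to\infty}\frac{\mathbb E\max H_\xi}{\sqrt d}=\inf_\phi\mathcal P_\xi(\phi),\qquad \mathcal P_\xi(\phi)=\frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big],$$

*where $\phi:[0,1]\to(0,\infty)$ ranges over continuous, concave, nonincreasing functions.*

In these references the linear term appears as an external field with $h^2=\xi'(0)$, which is equivalent by rotation invariance.

Our covariances have $\xi'(1)=\infty$. The next lemma extends to them the explicit full RSB solution that Chen and Sen give for analytic covariances.

**Lemma 3.2.** *Assume that $\xi(1)-\xi(q)\le c\sqrt{1-q}$ on $[-1,1]$. Assume also that $\xi'(q_*)=q_*\xi''(q_*)$ for some $q_*\in(0,1)$, and that $(\xi'')^{-1/2}$ is concave on $[q_*,1)$. Then*

$$\lim_{d\to\infty}\frac{\mathbb E\max H_\xi}{\sqrt d}=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq. \tag{3}$$

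*Proof.* **Truncation.** Let $\xi_P$ be the truncation of $\xi$ at degree $P\ge2$. Then $H_\xi$ is the sum of independent copies of $H_{\xi_P}$ and $H_{\xi-\xi_P}$. The second process has variance $r_P=\xi(1)-\xi_P(1)\to0$, and its squared increments are at most $c\|w-w'\|$. Dudley's bound gives

$$\mathbb E\max H_{\xi-\xi_P}\le c\sqrt d\int_0^{2\sqrt{r_P}}\sqrt{\log(c/t)}\,dt=o_{P\to\infty}(1)\sqrt d. \tag{4}$$

By Theorem 3.1, it suffices to show that $\inf\mathcal P_{\xi_P}$ tends to the right side of (3).

**Upper bound.** The function $\phi_*(q)=\xi''(\max(q,q_*))^{-1/2}$, extended continuously to $q=1$, is concave and nonincreasing. Direct substitution shows that $\mathcal P_\xi(\phi_*)$ is the right side of (3). Since $\xi_P''\le\xi''$, for every $t>0$ we have

$$\mathcal P_{\xi_P}(\phi_*+t)\le\mathcal P_\xi(\phi_*)+t\,\xi_P'(1)/2 .$$

Let $t\downarrow0$.

**Lower bound.** The function $\xi'-q\xi''=\sum_pp(2-p)c_pq^{p-1}$ is nonincreasing and vanishes at $q_*$. Truncation can only increase it. So $\xi_P'(q)/q$ is nonincreasing on $(0,q_*]$. With $\lambda=\xi_P'(q_*)/q_*$, integration by parts gives, for every admissible $\phi$,

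$$\xi_P'(0)\phi(0)+\int_0^{q_*}(\xi_P''-\lambda)\phi\,dq=-\int_0^{q_*}(\xi_P'(q)-\lambda q)\,d\phi(q)\ge0 .$$

Now use $a\phi+1/\phi\ge2\sqrt a$, with $a=\lambda$ below $q_*$ and $a=\xi_P''$ above it. We obtain

$$\mathcal P_{\xi_P}(\phi)\ge\sqrt{q_*\xi_P'(q_*)}+\int_{q_*}^1\sqrt{\xi_P''}\,dq .$$

Monotone convergence concludes the proof. ∎

### 3.2 Spherical and binary perceptrons

Fix a unit vector $w^\star$ and an angle $\theta\in(0,\pi)$, and let $\mathcal F_\theta=\{f_w:\angle(w,w^\star)=\theta\}$. Let $\omega\in(0,\pi/4]$ be the unique solution of $\cos2\omega=\cos^2\theta\,\cos\omega$, and define

$$C(\theta)=\sqrt{\frac2\pi}\Big(\sqrt{\tan\omega}+\int_0^\omega\sqrt{\cot t}\,dt\Big).$$

**Theorem 3.3 (Exact complexities).** *In the regime (1),*

$$\sqrt\alpha\,\mathfrak R_n(\mathcal F)\to C_{\mathcal F},\qquad \sqrt\alpha\,\sup_{f\in\mathcal F}\big(\epsilon_{\rm gen}(f)-\epsilon_{\rm train}(f)\big)\to\frac{C_{\mathcal F}}2\quad\text{in probability},$$

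*for every sequence of conditional laws of $y$ given $x$, in each of the following cases.*

1. *The class is $\mathcal F_{\rm sign}$ or $\mathcal F_{\rm aff}$. The input is an invertible linear image of a vector with i.i.d. coordinates, whose fixed law has mean zero and variance one. Then $C_{\mathcal F}=C(\pi/2)=C$.*
2. *The class is $\mathcal F_\theta$ and $x\sim\mathcal N(0,I_d)$. Then $C_{\mathcal F}=C(\theta)$.*
3. *The weights are restricted to $\{\pm d^{-1/2}\}^d$ and $x\sim\mathcal N(0,I_d)$. Then $C_{\mathcal F}=\lim_{P\to\infty}e_P$, where $e_P$ is the limiting maximal energy per spin of the Ising mixed $p$-spin model whose covariance is the degree-$P$ truncation of $\frac2\pi\arcsin q$.*

*Proof.* By Theorem 2.2 and bounded differences, it suffices to prove $\mathcal G(\mathcal F)/\sqrt d\to C_{\mathcal F}$.

**Gaussian inputs without bias.** The process $H(w)=W(f_w)$ has covariance

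$$\xi(q)=\frac2\pi\arcsin q,\qquad \xi'(q)=\frac2\pi(1-q^2)^{-1/2},\qquad \xi''(q)=\frac2\pi\,q\,(1-q^2)^{-3/2}. \tag{5}$$

Its squared increments are $4\angle(w,w')/\pi$. The equation $\xi'=q\xi''$ gives $q_*=1/\sqrt2$. For $g=(\xi'')^{-1/2}$, differentiation gives

$$\frac{g''}{g}=\frac34\Big(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big).$$

This is nonpositive exactly when $q\ge1/\sqrt2$, so Lemma 3.2 applies. The substitution $q=\cos t$ turns (3) into $C(\pi/2)$. Moreover,

$$\int_0^{\pi/4}\sqrt{\cot t}\,dt=\frac1{\sqrt2}\Big[\arcsin(\sin t-\cos t)+{\rm arccosh}(\sin t+\cos t)\Big]_0^{\pi/4}=\frac{\pi/2+\log(1+\sqrt2)}{\sqrt2}.$$

Hence $C(\pi/2)=C$.

**Fixed angle.** Write $w=\cos\theta\,w^\star+\sin\theta\,v$ with $v\perp w^\star$. Up to an additive constant, the covariance in $v$ is $\xi(Q)-\xi(\cos^2\theta)$, where $Q=\cos^2\theta+q\sin^2\theta$. This function has nonnegative Taylor coefficients in $q$.

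The equation for $q_*$ becomes $\xi'(Q)=(Q-\cos^2\theta)\xi''(Q)$, that is, $2Q^2-1=Q\cos^2\theta$. Its solution is $Q=\cos\omega\ge1/\sqrt2$, so the concavity condition holds again. At this point $(Q-\cos^2\theta)\xi'(Q)=\frac2\pi\tan\omega$, and (3) equals $C(\theta)$.

**Binary weights.** The limit $e_P$ exists by the Parisi formula (Panchenko 2014), because at inverse temperature $\beta$ the free energy and the maximum differ by at most $(\log2)/\beta$ per spin. The bound (4) holds on every subset of the sphere. This proves case 3.

**General inputs and bias.** Both classes in case 1 are invariant under invertible linear maps, so we may take the coordinates of $x$ to be i.i.d. We bound $\mathcal G(\mathcal F_{\rm sign})$ from below and $\mathcal G(\mathcal F_{\rm aff})$ from above.

Put $\tau=d^{-1/16}$, and call a unit vector *regular* if $\|v\|_\infty\le\tau$. Uniformly over regular $v,v'$ and real $b,b'$, the probability

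$$\mathbb P\big({\rm sign}(v\cdot x+b)\ne{\rm sign}(v'\cdot x+b')\big)$$

is within some $\gamma_d\to0$ of its Gaussian value. Indeed, along any subsequence on which $v\cdot v'$, $b$ and $b'$ converge in the extended reals, Lindeberg's theorem applies and the limit has continuous marginals. For $b=b'$, differentiating the bivariate normal distribution function in its correlation shows that the Gaussian value is

$$\frac1\pi\int_0^{\angle(v,v')}e^{-b^2/(1+\cos t)}dt\le\frac{\angle(v,v')}\pi. \tag{6}$$

We also need a comparison principle. Suppose that, on a set of $e^{O(d)}$ points, the squared increments of one centered Gaussian process exceed those of another by at most $4\gamma_d$. Then its expected maximum exceeds that of the other by at most $o(\sqrt d)$. To see this, add independent $\mathcal N(0,2\gamma_d)$ variables to the second process and apply the Sudakov–Fernique inequality.

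*Lower bound.* A maximizer of $H$ can be chosen uniformly distributed on the sphere, so it is regular with probability tending to one. By Gaussian concentration, the expected supremum of $H$ over regular vectors is $(C-o(1))\sqrt d$. Pass to a Euclidean $\delta$-net of the regular vectors, using (F2). Apply the comparison principle on this net, and let $\delta\downarrow0$.

*Upper bound.* We use a head–tail decomposition, as in Servedio (2007). Given $f={\rm sign}(w\cdot x+b)$, let $I$ index the $k=\lceil\sqrt d\rceil$ largest $|w_i|$. Let $s$ be the norm of the remaining coordinates of $w$.

If $s>0$ and $\min_I|w_i|\le\tau s$, then

$$f={\rm sign}\big(v\cdot x+h(x_I)\big), \tag{7}$$

where $h$ is affine and $v$ is regular and supported outside $I$.

If $s>0$ and $\min_I|w_i|>\tau s$, we use the Kolmogorov–Rogozin inequality. For a fixed nondegenerate law, a weighted sum of $k$ i.i.d. variables with weights at least $a$ in absolute value falls in an interval of length $\ell\ge a$ with probability $O(\ell/(a\sqrt k))$. Thus

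$$\mathbb P(|w_I\cdot x_I+b|\le s/\tau)=O(\tau^{-2}k^{-1/2})=o(1).$$

The rest of the sum exceeds $s/\tau$ in absolute value with probability at most $\tau^2$. So $f$ is within $o(1)$, for $\rho$, of a halfspace depending only on $x_I$. This also holds when $s=0$. By (F1), all such halfspaces have a $\delta$-net of size $e^{o(d)}$.

It remains to discretize (7). For each $I$, the functions $\Phi\circ h$ form a VC-subgraph class of dimension $O(k)$. They therefore have an $L^1$ $\delta$-net of size $e^{o(d)}$ (van der Vaart and Wellner 1996, Sec. 2.6). Replacing $h$ by its net point moves (7) by at most $\delta+\gamma_d$. By (6), the same is true when $v$ is replaced by a point of a Euclidean $\delta$-net of the regular vectors supported outside $I$.

For large $d$, this gives a $3\delta$-net of $\mathcal F_{\rm aff}$ made of $e^{o(d)}$ pieces. Each piece is a single function or a family (7) with $(I,h)$ fixed. By (6) and the comparison principle, the expected maximum of $W$ on each piece is at most $(C+o(1))\sqrt d$. By Gaussian concentration, maximizing over the pieces adds $o(\sqrt d)$. Apply (F2) and let $\delta\downarrow0$. ∎

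**Remark 3.4 (Infinitely many RSB steps are needed).** An ansatz with finitely many RSB steps corresponds to a piecewise linear $\phi$. For the covariance (5), every such ansatz has $\mathcal P_\xi(\phi)=\infty$. If $\phi(1)>0$, then $\int\xi''\phi$ diverges, and if $\phi(1)=0$, then $\int1/\phi$ diverges.

**Remark 3.5 (Halfspace discrepancy).** With constant labels, case 1 says that the largest difference between the empirical and the true probability of a halfspace is $(C/2+o_{\mathbb P}(1))\sqrt{d/n}$.

## 4 Reaching the ground state in linear time

Assume that $x_\mu\sim\mathcal N(0,I_d)$ and that the labels are independent uniform signs. The matrix $X$ with rows $y_\mu x_\mu$ then has i.i.d. standard Gaussian entries. In this section $\xi$ is given by (5).

Fix a schedule $0=q_0<q_1<\dots<q_K<1$, and put

$$\psi_k(z)=2\Phi\big(z/\sqrt{1-q_k}\big)-1,\qquad \Delta_0=\xi'(0),\qquad \Delta_k=\xi'(q_k)-\xi'(q_{k-1}).$$

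> **Algorithm.** Start from $m_0=0$. For $k=0,\dots,K-1$:
>
> 1. Compute $a_k=\psi_k'(Xm_k)\in\mathbb R^n$, componentwise.
> 2. Let $u_{k+1}$ be the normalized component of $X^\top a_k$ orthogonal to $u_1,\dots,u_k$.
> 3. Set $m_{k+1}=m_k+\sqrt{q_{k+1}-q_k}\,u_{k+1}$.
>
> Choose a unit vector $u$ orthogonal to $u_1,\dots,u_K$, as a function of these vectors. Output $\hat w=m_K+\sqrt{1-q_K}\,u$.

The cost is $O_K(nd)$ arithmetic operations. Orthogonal increments were introduced for spin glasses by Subag (2021), and in message-passing form by Montanari (2019). The two-phase schedule below follows Sellke (2024). Related algorithms for projections of Gaussian data at fixed $\alpha$ appear in Montanari and Zhou (2024).

**Theorem 4.1 (No computational gap).** *For Gaussian inputs and independent uniform labels, in the regime (1),*

$$\frac{\sqrt\alpha}n\sum_\mu y_\mu f_{\hat w}(x_\mu)\longrightarrow\sum_{k=0}^{K-1}\sqrt{(q_{k+1}-q_k)\Delta_k}\quad\text{in probability}. \tag{8}$$

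*For every $\varepsilon>0$, there is a schedule for which this limit exceeds $C-\varepsilon$.*

*Proof.* **A scalar martingale.** Let $g_1,g_2,\dots$ be independent standard normal variables, and put

$$S_k=\sum_{j\le k}\sqrt{q_j-q_{j-1}}\,g_j,\qquad M_k=\psi_k'(S_k),\qquad M_{-1}=0 .$$

The heat equation shows that $(M_k)_{k\ge0}$ is a martingale, and a Gaussian integral gives $\mathbb EM_k^2=\xi'(q_k)$. The Gram–Schmidt orthonormalization of $M_0,M_1,\dots$ is therefore $A_k=(M_k-M_{k-1})/\sqrt{\Delta_k}$, and

$$\mathbb E[M_KA_k]=\sqrt{\Delta_k}. \tag{9}$$

**Conditioning.** Let $U_k={\rm span}(u_1,\dots,u_k)$ and $V_k={\rm span}(a_0,\dots,a_{k-1})$. By construction, $X^\top V_k\subset U_k$. Condition on the products $Xu_1,\dots,Xu_k$ and $X^\top a_0,\dots,X^\top a_{k-1}$. The block of $X$ between $U_k^\perp$ and $V_k^\perp$ is still standard Gaussian, because each queried vector is determined by the earlier products. This is the conditioning technique of Bolthausen (2014).

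Let $b_k$ be the normalized component of $a_k$ orthogonal to $V_k$. The component of $X^\top b_k$ in $U_k^\perp$ is standard Gaussian. Its direction is $u_{k+1}$, and its norm is $\sqrt d+O_{\mathbb P}(1)$.

Hence $Xu_{k+1}$ is orthogonal to $V_k$, has coordinate $\sqrt d+O_{\mathbb P}(1)$ along $b_k$, and is a fresh standard Gaussian on $V_{k+1}^\perp$. Completing the last component by an independent Gaussian on $V_{k+1}$, we obtain

$$Xu_{k+1}=\mathbf g_{k+1}+\sqrt d\,b_k+e_k,\qquad\|e_k\|=O_{\mathbb P}(1), \tag{10}$$

where $\mathbf g_1,\mathbf g_2,\dots$ are independent $\mathcal N(0,I_n)$ vectors.

Define $\mathbf S_k,\mathbf M_k,\mathbf A_k$ componentwise from these vectors. By (10), $\|Xm_k-\mathbf S_k\|=O_{\mathbb P}(\sqrt d)=o_{\mathbb P}(\sqrt n)$. Since $\psi_k'$ is Lipschitz, $\|a_k-\mathbf M_k\|=o_{\mathbb P}(\sqrt n)$. By the law of large numbers, the normalized Gram matrix of the $a_k$ converges to that of the $M_k$, which is nonsingular.

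Inductively, all steps are therefore well defined with probability tending to one, and $\|\sqrt n\,b_k-\mathbf A_k\|=o_{\mathbb P}(\sqrt n)$. Substituting in (10),

$$Xm_K=\mathbf S_K+\alpha^{-1/2}\Big(\sum_{k<K}\sqrt{q_{k+1}-q_k}\,\mathbf A_k+r\Big),\qquad\|r\|=o_{\mathbb P}(\sqrt n). \tag{11}$$

**The last step smooths the sign.** Given the past, $Xu=\mathbf g-\zeta$, where $\mathbf g\sim\mathcal N(0,I_n)$ and $\zeta$ is its projection on $V_K$. The vectors $Xu$ and $\zeta$ are conditionally independent. All but at most $2K$ coordinates of $Xu$ have conditional variance at least $1/2$.

At each such coordinate $\mu$, replacing $Xu$ by $\mathbf g$ changes the sign of $(X\hat w)_\mu$ with probability at most $|\zeta_\mu|$, given the past and $\zeta$. The expected number of changes is thus $O(\sqrt n)$. After the replacement, the signs are conditionally independent, with means $\psi_K((Xm_K)_\mu)$. Ties $\hat w\cdot x_\mu=0$ involve at most $d$ samples. Consequently,

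$$\frac1n\sum_\mu y_\mu f_{\hat w}(x_\mu)=\frac1n\sum_\mu\psi_K\big((Xm_K)_\mu\big)+O_{\mathbb P}\big(n^{-1/2}+\alpha^{-1}\big).$$

Insert (11) and expand $\psi_K$, whose first two derivatives are bounded. The term of order zero is $O_{\mathbb P}(n^{-1/2})$, since $\psi_K$ is odd. The remainder is $O_{\mathbb P}(1/\alpha)$. By the law of large numbers and (9), the first-order term gives (8).

**The schedule.** Let $q_*=1/\sqrt2$. For $k<J$, take

$$q_{k+1}=\frac{q_*\xi'(q_k)}{\xi'(q_*)}=\frac1{2\sqrt{1-q_k^2}} .$$

This sequence increases to $q_*$, and $\Delta_k=(q_{k+1}-q_k)\,\xi'(q_*)/q_*$. So the first $J$ terms of (8) sum to $q_J\sqrt{\xi'(q_*)/q_*}$.

Continue with a uniform mesh from $q_J$ to $1-\delta$. As the mesh tends to zero, the remaining terms converge to $\int_{q_J}^{1-\delta}\sqrt{\xi''}$. Letting $J\to\infty$ and $\delta\downarrow0$ gives (3), which equals $C$. ∎

## 5 Generalization error of empirical risk minimization

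In this section $x\sim\mathcal N(0,I_d)$, and $\hat w$ is any measurable minimizer of $\epsilon_{\rm train}(f_w)$ on the sphere. Its excess error is

$$\mathcal E=\epsilon_{\rm gen}(f_{\hat w})-\min_w\epsilon_{\rm gen}(f_w).$$

We write $Z_n(w)=Z_n(f_w)$ and $m(w)=\mathbb E[yf_w(x)]$. Then $\hat w$ maximizes $Z_n+\sqrt n\,m$.

### 5.1 The worst case

**Theorem 5.1.** *In the regime (1),*

$$\sqrt\alpha\,\sup\mathbb E[\mathcal E]\to C/2,$$

*where the supremum is over all conditional laws of $y$ given $x$.*

In other words, with $n=t\,d/\varepsilon^2$ samples, $d\to\infty$ and $\varepsilon\to0$, ERM guarantees an expected excess error below $\varepsilon$ when $t>C^2/4\approx1.19$, and does not when $t<C^2/4$.

*Proof.* **Upper bound.** Let $w^\star$ maximize $m$. Then $2\sqrt n\,\mathcal E\le Z_n(\hat w)-Z_n(w^\star)$. Take expectations, and use Theorem 2.2 with $\mathcal G(\mathcal F_{\rm sign})\sim C\sqrt d$.

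**Lower bound.** Fix $0<\varepsilon<C$. Choose $a\to0$ such that $p=\mathbb P(|x_1|\le a)=(C-\varepsilon)/\sqrt\alpha$, where $x_1$ is the first coordinate. Let $y={\rm sign}(x_1)$ when $|x_1|\le a$, and let $y$ be an independent uniform sign otherwise. Then $\max m=m(e_1)=p$.

If $\angle(w,e_1)=\theta$, then $\mathbb E[f_w\mid x_1]=2\Phi(x_1\cot\theta)-1$. So for fixed $\delta>0$,

$$|m(w)|\le pa\cot\delta=o(\alpha^{-1/2})\qquad\text{when }\delta\le\theta\le\pi-\delta,$$

and $m(w)\le0$ when $\theta\ge\pi/2$.

By (F3) and bounded differences, we can choose $\delta$ so that, with probability tending to one, $Z_n\le\varepsilon\sqrt d/2$ on both caps of radius $\delta$ around $\pm e_1$. The supremum of $Z_n$, which is $(C+o_{\mathbb P}(1))\sqrt d$, is then reached outside these caps. Therefore $\max(Z_n+\sqrt n\,m)\ge(C-o_{\mathbb P}(1))\sqrt d$.

On the cap around $e_1$, the objective is at most $(C-\varepsilon/2)\sqrt d$. So $\hat w$ lies outside this cap, and $\mathcal E\ge(1-o(1))\,p/2$, with probability tending to one. Let $\varepsilon\downarrow0$. ∎

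### 5.2 A noisy teacher

Assume now that $\mathbb E[y\mid x]=\eta(w^\star\cdot x)$ for a unit vector $w^\star$. The function $\eta:\mathbb R\to[-1,1]$ is fixed and satisfies

$$z\,\eta(z)\ge0,\qquad \lim_{z\to0}\eta(z)/z=\kappa\in(0,\infty). \tag{12}$$

This includes the logistic teacher and the sign teacher with Gaussian noise on its input. Constants may now depend on $\eta$.

**Theorem 5.2 (Cube-root law).** *Under (12), in the regime (1), the following limits hold in probability:*

$$(\kappa^2\alpha)^{1/3}\,\angle(\hat w,w^\star)\to\sqrt{\frac32},\qquad(\kappa\alpha^2)^{1/3}\,\mathcal E\to\frac3{4\sqrt{2\pi}} .$$

*Proof.* Put $\theta_n=(\kappa^2\alpha)^{-1/3}$, and let $B(\theta)$ be the cap of angular radius $\theta$ around $w^\star$.

**The signal.** If $\angle(w,w^\star)=\theta$, then with $z\sim\mathcal N(0,1)$,

$$D(\theta):=m(w^\star)-m(w)=2\,\mathbb E\big[|\eta(z)|\,\Phi(-|z|\cot\theta)\big].$$

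We have $|\eta(z)|\le c|z|$ and $\int_0^\infty u\Phi(-u)\,du=1/4$. Dominated convergence gives

$$D(\theta)\sim\kappa\theta^2/\sqrt{2\pi}\qquad(\theta\to0). \tag{13}$$

Since $D$ is nondecreasing, $D(\theta)\ge\theta^2/c$ on $[0,\pi]$.

**A local modulus of continuity.** For $1/\alpha\le r\le\theta\le\pi$, we claim that

$$\mathbb E\sup_{\substack{w,w'\in B(\theta)\\ \angle(w,w')\le r}}|Z_n(w)-Z_n(w')|\le c\sqrt{dr\log\frac{2\theta}r}+c\,\frac{d\log^2\alpha}{\sqrt n}. \tag{14}$$

Chain along nets of $B(\theta)$ at the scales $r_j=2^{-j}r$, stopping when $r_j\le1/\alpha$. The $j$th net has logarithmic size at most $L_j=cd\log(2\theta/r_j)$. Each link at that level is a normalized sum of bounded variables with variance at most $cr_j$.

By Bernstein's inequality, the expected maximum over these links is at most $c\sqrt{r_jL_j}+cL_j/\sqrt n$. The final remainder is at most $cd\log\alpha/\sqrt n$, by (F3). Summing proves (14). Its last term is $o(\sqrt{d\theta_n})$.

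**Localization.** Let $\theta\ge\theta_n$. If $\angle(\hat w,w^\star)\in[\theta,2\theta]$, then $Z_n(\hat w)-Z_n(w^\star)\ge\sqrt n\,\theta^2/c$. By (14) and Markov's inequality, this event has probability at most $c(\theta_n/\theta)^{3/2}$. Summing over dyadic $\theta$ shows that $\hat t=\angle(\hat w,w^\star)/\theta_n$ is tight.

**The noise at a given angle.** Define

$$N_n(t)=\frac1{\sqrt{d\theta_n}}\sup_{\angle(w,w^\star)=t\theta_n}\big(Z_n(w)-Z_n(w^\star)\big).$$

Fix $t>0$, put $\theta=t\theta_n$, and write $w=\cos\theta\,w^\star+\sin\theta\,v$ with $v\perp w^\star$. Restrict $v$ to a Euclidean $\delta$-net. By (14), this changes $\mathbb EN_n(t)$ by at most $c\sqrt{t\delta\log(1/\delta)}+o(1)$.

Apply Lemma 2.1 with $b=4$, $\sigma^2=4\theta/\pi$ and $L=d\log(3/\delta)$. Since $\alpha\theta\to\infty$, the error is $o(\sqrt{d\theta})$. The function $m$ is constant at a fixed angle. The resulting Gaussian process therefore has squared increments

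$$\frac4\pi\angle(w,w')=(1+o(1))\,\frac{4\theta}\pi\|v-v'\|,$$

uniformly in $v,v'$. Up to the factor $1+o(1)$, these are the squared increments of $\sqrt\theta\,H_{\xi_0}$, where

$$\xi_0(q)=A\big(1-\sqrt{1-q}\big),\qquad A=2\sqrt2/\pi .$$

For this covariance, $q_*=2/3$ and $(\xi_0'')^{-1/2}$ is proportional to $(1-q)^{3/4}$, which is concave. Lemma 3.2 gives the value

$$3^{-1/4}\sqrt A+2\cdot3^{-1/4}\sqrt A=3^{3/4}\sqrt A .$$

Apply the Sudakov–Fernique inequality in both directions. Then remove the net from $H_{\xi_0}$ by Dudley's bound, letting $\delta\downarrow0$. We obtain $\mathbb EN_n(t)\to3^{3/4}\sqrt{At}$.

Let $T$ be a supremum of $n^{-1/2}$-normalized sums of i.i.d. centered terms, bounded by $b$ and with variance at most $\sigma^2$. Then ${\rm Var}\,T\le\sigma^2+2b\,\mathbb ET/\sqrt n$ (Klein and Rio 2005). Here this gives ${\rm Var}\,N_n(t)=O(1/d)$. So $N_n(t)$ converges in probability, and (14) makes the convergence uniform on compact subsets of $[0,\infty)$.

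**The maximizer.** The tight sequence $\hat t$ maximizes $N_n(t)-\sqrt{\alpha/\theta_n}\,D(t\theta_n)$. By (13), this function converges locally uniformly, in probability, to

$$3^{3/4}\sqrt{At}-t^2/\sqrt{2\pi}.$$

The limit has a unique maximizer, given by $t^{3/2}=3^{3/4}\sqrt{2\pi A}/4=(3/2)^{3/4}$. Hence $\hat t\to\sqrt{3/2}$. The second limit follows from $\mathcal E=D(\hat t\theta_n)/2$ and (13). ∎

## Conclusion

At large sample ratio, the Rademacher complexity of the perceptron is the ground state of a spherical spin glass with arcsine covariance. The concavity needed for a full RSB solution begins exactly at the overlap $1/\sqrt2$ where that solution starts. This gives the closed form of $C$, and it is why a simple algorithm reaches the ground state for Gaussian inputs. For these inputs, the same landscape determines the excess error of ERM, which decays as $\alpha^{-1/2}$ for the worst rule and as $\alpha^{-2/3}$ for a noisy teacher.

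Several questions remain open. We have no closed form for binary weights, and Theorem 5.1 concerns ERM rather than the best possible learner. The optimal constant in the distribution-free bound $\mathfrak R_n\le c\sqrt{V/n}$ is not determined here, although Theorem 3.3 shows that it is at least $C$.
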